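\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem A}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Lext}{\tilde{\Lambda}_{\mathbf{x},d,d,d}}

\begin{document}

\title{A short proof of the lower bound on the Lebesgue constant of extended
Floater-Hormann interpolants with $d=\tilde n=\tilde d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Camargo and Mascarenhas on extended
Floater-Hormann interpolants at $n+1$ equally spaced nodes with parameters
$d=\tilde n=\tilde d$. For $n>d+1\geq 3$, they bound the Lebesgue constant of these
interpolants from below by $\kappa_d\Lambda_d$, where $\kappa_d<1$ and $\Lambda_d$ is the
Lebesgue constant of polynomial interpolation at $d+1$ equally spaced nodes.
We prove the lower bound $\Lambda_d$ for all $n>d\geq 1$. The proof is self-contained
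and needs no estimate of the size of the blending weights.
\end{abstract}

\section{Introduction}
Let $y_0,\dots,y_n$ be data at the nodes $x_i=x_0+ih$, with $h>0$. The
interpolant of Floater and Hormann \cite{FH} with parameter $0\leq d\leq n$ is
\begin{equation}\label{fh}
r[\mathbf y](t):=\frac{\sum_{i=0}^{n-d}\lambda_i(t)\,p_i(t)}{\sum_{i=0}^{n-d}\lambda_i(t)},
\qquad
\lambda_i(t):=\frac{(-1)^i}{(t-x_i)\cdots(t-x_{i+d})},
\end{equation}
where the local polynomial $p_i$ has degree at most $d$ and matches the data at
$x_i,\dots,x_{i+d}$. Its Lebesgue constant is exponentially large in $d$ (see \cite{Bos}).

To remedy this, Klein \cite{Klein} adds $d$ nodes on each side and extrapolates the data
to them, using two more parameters $\tilde d\leq\tilde n$ (see also \cite{BK}).
The values at $x_{-d},\dots,x_{-1}$ are those of the Taylor polynomial of degree
$\tilde d$, centered at $x_0$, of the Floater-Hormann interpolant with parameter $\tilde d$
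of $y_0,\dots,y_{\tilde n}$. The values at $x_{n+1},\dots,x_{n+d}$ come from
$y_{n-\tilde n},\dots,y_n$ in the same way, with center $x_n$. The
\emph{extended interpolant} is \eqref{fh} applied to the enlarged data:
\begin{equation}\label{ext}
\tilde r[\mathbf y](t):=\frac{\sum_{i=-d}^{n}\lambda_i(t)\,p_i(t)}{\sum_{i=-d}^{n}\lambda_i(t)}.
\end{equation}
Its Lebesgue constant is the norm of the linear map $\mathbf y\mapsto\tilde r[\mathbf y]$, that is,
\[
\tilde\Lambda_{\mathbf x,d,\tilde n,\tilde d}:=
\max\bigl\{\,|\tilde r[\mathbf y](t)| \;:\; x_0\leq t\leq x_n,\
\mathbf y\in\mathbb R^{n+1},\ \|\mathbf y\|_\infty=1\,\bigr\}.
\]

Camargo and Mascarenhas \cite{CM} showed that the logarithmic bound in \cite{BK} and
\cite{Klein} does not apply to this norm, which takes into account how the extrapolated values
depend on $\mathbf y$. They compared it with the exponentially growing Lebesgue
constant $\Lambda_d$ of polynomial interpolation at $d+1$ equally spaced nodes:

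\begin{known}[Theorem 1 in \cite{CM}]
For $d\geq 2$ and $n\geq d+2$ one has
\[
\Lext\geq\kappa_d\Lambda_d,\qquad\text{where}\quad
\kappa_d:=1-\frac{d}{2^d-1}-2^{-d}.
\]
\end{known}

Later articles study extended interpolants for periodic functions \cite{Camargo} and
other modifications of \eqref{fh} \cite{Mason,TV}, but the proof in \cite{CM} is the
only proof of Theorem A known to us. Here we give a simpler one, which yields
$\Lext\geq\Lambda_d$ for $n>d\geq1$. Like Theorem A, it concerns only the case
$d=\tilde n=\tilde d$.

Our starting point comes from \cite{CM}: we collect the repeated polynomials in
\eqref{ext}, and we use the same data $\pm1$ and Lagrange's formula at a point
$t\in(x_0,x_1)$. The sign pattern of the weights $\lambda_i$, which both proofs need,
goes back to \cite{FH}. From there, \cite{CM} keeps only the contribution of $p_0$ and must
show that $p_0$ carries nearly all the weight. This takes a term by term
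comparison to absorb the contribution of $p_1$, an upper bound on the denominator, and two
estimates of sums of weights by sums of binomial coefficients. The location of the maximum
of the polynomial Lebesgue function is then quoted from \cite{Brutman}.

We replace all these steps by one lemma, which implies that, for a suitable $t$,
\emph{every} local polynomial has absolute value at least $\Lambda_d$ at $t$. Their
contributions all have the same sign, including that of $p_1$. Hence it does not matter
how the weight is divided among them, and the triangle inequality finishes the proof.

Section \ref{section_poly} proves the lemma, which involves only polynomials.
Section \ref{section_bound} deduces the lower bound.

\section{The Lebesgue function for polynomial interpolation}
\label{section_poly}
This section studies the Lebesgue function $L$ of the nodes $0,1,\dots,d$, both inside
and to the left of $[0,d]$. Write $\omega(s):=s(s-1)\cdots(s-d)$. For a polynomial $p$ of degree
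at most $d$, Lagrange's formula is
\begin{equation}\label{lagrange}
p(s)=\frac{\omega(s)}{d!}\sum_{j=0}^{d}(-1)^{d-j}\binom dj\frac{p(j)}{s-j}.
\end{equation}
The Lebesgue function is the sum of the absolute values of the coefficients of the $p(j)$:
\begin{equation}\label{leb}
L(s):=\frac{|\omega(s)|}{d!}\sum_{j=0}^{d}\binom dj\frac{1}{|s-j|}
=\frac1{d!}\sum_{j=0}^{d}\binom dj\prod_{\substack{0\leq k\leq d\\ k\neq j}}|s-k|,
\end{equation}
and $\Lambda_d=\max_{0\leq s\leq d}L(s)$. We have $L(d-s)=L(s)$. Taking $p=1$ shows that
$L\geq1$, and equality holds at the nodes.

\begin{lemma}\label{lem}
If $d\geq1$ then there exists $t\in(0,1)$ such that $L(t-i)\geq\Lambda_d$ for every
integer $i\geq0$.
\end{lemma}

The case $i=0$ is classical: Tietze \cite{Tietze} showed that the local maxima of $L$ increase
from the middle of $[0,d]$ toward its ends (see \cite{Brutman}). Lemma \ref{lem}
continues this monotonicity past the end point $0$. We prove it in full, without using
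the classical result.

\subsection{Proof of Lemma \ref{lem}}
We first show that
\begin{equation}\label{shift}
L(s-1)\geq L(s)\qquad\text{for every non-integer } s\leq d/2.
\end{equation}
For $s<0$, every factor $|s-k|$ in \eqref{leb} grows when $s$ is replaced by $s-1$.
For $0<s\leq d/2$, put $c:=|(s-1)\cdots(s-d)|/d!$ and $\binom d{-1}=\binom d{d+1}=0$.
The first expression in \eqref{leb} gives
\[
L(s-1)-L(s)
=c\sum_{j=0}^{d+1}\frac{(d+1-s)\binom d{j-1}-s\binom dj}{|j-s|}
=c\sum_{j=0}^{d+1}\binom{d+1}{j}\sgn(j-s),
\]
because $(d+1)\binom d{j-1}=j\binom{d+1}j$ and $\binom d{j-1}+\binom dj=\binom{d+1}j$.
Each negative term of the last sum has $j<s$ and is cancelled by the term with index
$d+1-j>s$. This proves \eqref{shift}.

Since $L$ is symmetric and takes its least value at the nodes, there is a non-integer
$s^*\in(0,d/2]$ with $L(s^*)=\Lambda_d$. Let $t$ be the fractional part of $s^*$. Each point
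$t-i$ is reached from $s^*$ by zero or more unit steps to the left, so \eqref{shift}
yields $L(t-i)\geq\Lambda_d$. \qed

\section{The lower bound for extended interpolants}
\label{section_bound}
In this section we use Lemma \ref{lem} to prove Theorem A with $1$ in place of $\kappa_d$.

\begin{theorem}\label{thm}
If $n>d\geq1$ then $\Lext\geq\Lambda_d$.
\end{theorem}

Theorem \ref{thm} contains Theorem A, because $\kappa_d<1$. Trefethen and Weideman
\cite{TW} proved that $\Lambda_d>2^{d-2}/d^2$ for $d\geq1$, so we also obtain the
exponential bound
\[
\Lext>\frac{2^{d-2}}{d^2}\qquad\text{for } n>d\geq1.
\]

\subsection{Proof of Theorem \ref{thm}}
By an affine change of variable we may assume that $x_i=i$. Fix $t\in(0,1)$ as in
Lemma \ref{lem} and write $\lambda_i:=\lambda_i(t)=(-1)^i/\omega(t-i)$.

When $d=\tilde n=\tilde d$, the two interpolants used for extrapolation are the polynomials
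$p_0$ and $p_{n-d}$, which coincide with their Taylor polynomials of degree $d$. Thus the
added data lie on $p_0$ and $p_{n-d}$, so that $p_i=p_0$ for $i\leq0$ and $p_i=p_{n-d}$ for
$i\geq n-d$. Equation \eqref{ext} becomes
\begin{equation}\label{grouped}
\tilde r[\mathbf y](t)=\frac{\sum_{i=0}^{n-d}\mu_i\,p_i(t)}{\sum_{i=0}^{n-d}\mu_i},
\end{equation}
with $\mu_0:=\lambda_{-d}+\dots+\lambda_0$, $\mu_{n-d}:=\lambda_{n-d}+\dots+\lambda_n$, and
$\mu_i:=\lambda_i$ for $0<i<n-d$.

Each $\mu_i$ has the sign of $\lambda_i$. Indeed, the ratio
\[
\frac{\lambda_{i+1}}{\lambda_i}=\frac{t-i}{i+d+1-t}
\]
is positive for $-d\leq i\leq0$ and lies in $(-1,0)$ for $i\geq1$. Hence the terms of $\mu_0$
have a common sign and, as $n-d\geq1$, the terms of $\mu_{n-d}$ alternate in sign and decrease
in absolute value. For the same reason $\lambda_1+\dots+\lambda_n$ has the sign of
$\lambda_1$, which is that of $\mu_0$, so the denominator in \eqref{grouped} is not zero.

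Now take $y_k:=(-1)^{d+k}\sgn(t-k)$ for $0\leq k\leq n$. For every $0\leq i\leq n-d$,
formula \eqref{lagrange} with $p(s)=p_i(s+i)$ and $s=t-i$ gives
\[
p_i(t)=\frac{(-1)^i\,\omega(t-i)}{d!}\sum_{j=0}^{d}\binom dj\frac{1}{|t-i-j|}
=\sgn(\lambda_i)\,L(t-i).
\]
Therefore $\mu_i\,p_i(t)=|\mu_i|\,L(t-i)$. Since $\|\mathbf y\|_\infty=1$,
Equation \eqref{grouped}, Lemma \ref{lem} and the triangle inequality yield
\[
\Lext\;\geq\;|\tilde r[\mathbf y](t)|
\;=\;\frac{\sum_{i=0}^{n-d}|\mu_i|\,L(t-i)}{\bigl|\sum_{i=0}^{n-d}\mu_i\bigr|}
\;\geq\;\Lambda_d\,\frac{\sum_{i=0}^{n-d}|\mu_i|}{\bigl|\sum_{i=0}^{n-d}\mu_i\bigr|}
\;\geq\;\Lambda_d,
\]
which is the claimed bound. \qed

\end{document}
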